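# Synthetic Surrogates under Outcome-Dependent Missingness: A Sharp Threshold for Root-$n$ Inference in Gaussian Image-on-Scalar Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When target images are missing at random, synthetic surrogate images reduce the variance of an estimator that is already consistent. We study the harder case in which the choice of whom to scan depends on the target images themselves. Target and surrogate are jointly Gaussian in a common $M$-dimensional spline space, with unknown covariance and a fixed number of regular covariates. At least a fixed fraction of the $n$ subjects is scanned. The scanning rule may depend arbitrarily on the covariates and on all target images, but not otherwise on the surrogates.

The problem is governed by $D=\sum_{k\le M}\rho_k^{-2}$, where the $\rho_k$ are the canonical correlations between target and surrogate, assumed to be at least $n^{-1/2}\log n$. If the number of scans exceeds $D$ by a fixed factor greater than one, an estimator without tuning parameters attains the root-$n$ rate of an oracle that knows the calibration, uniformly over scanning rules. If $D$ may exceed the number of scans by a fixed factor greater than one, and $n^{\epsilon}\le M=o(n)$, every estimator is polynomially slower in the worst case. We also give simultaneous confidence corridors with finite-sample coverage, however weak the surrogate. Below the threshold, their width over polynomially many voxels has the oracle order.

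## 1. Introduction

Imaging studies often acquire an expensive modality, such as PET, for only part of a cohort. A generative model can then turn a cheaper modality into a synthetic version of the expensive one for everybody. Wang, Long, Yu, Gu and Wang (2026) proposed Synthetic Surrogate Functional Regression (SSFR) to use such images in image-on-scalar regression (ISR). They assume missingness at random (MAR). Under MAR the observed-data estimator is already consistent, and the surrogate improves only a constant.

The first limitation they identify is that acquisition may depend on a participant's unobserved metabolic status. The observed-data estimator is then inconsistent, and so is SSFR (Remark 3.5). Without a surrogate, even Gaussian outcomes and selection probabilities bounded away from zero permit only logarithmic rates (Ma et al., 2024). We ask when synthetic images restore root-$n$ inference, and how many real scans this takes.

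The route to identification is classical. Selection on the target leaves the regression of the surrogate on the target unchanged, so that regression can be fitted and inverted. This idea underlies protective estimators (C. H. Brown, 1990), normal pattern-mixture models (Little, 1994; Little and Wang, 1996) and multivariate calibration (P. J. Brown, 1982). Its nonparametric form is the shadow-variable method (d'Haultfoeuille, 2010; Miao and Tchetgen Tchetgen, 2016; Li, Miao and Tchetgen Tchetgen, 2023). Model predictions have been used in this role by Andridge and Little (2011) and by Chen, Simchi-Levi and Xiong (2026).

For images, the operator to be inverted is large and ill-conditioned, and it must itself be estimated. To our knowledge, earlier work does not determine the sample size this requires. A perturbation argument would need the estimation error to be small relative to the least singular value of the operator. We show that this is unnecessary, and we find the condition that replaces it.

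The contributions are threefold. All concern the Gaussian model of Section 2, in which selection depends on the surrogates only through the targets and covariates.

1. We prove a finite-sample normal approximation, in total variation, for the entire estimated coefficient map. It yields root-$n$ estimation, uniformly over scanning rules, once the number of scans exceeds $D=\sum_k\rho_k^{-2}$ by a fixed factor and no single correlation is extremely small.
2. We prove that this threshold is sharp among all estimators when $n^\epsilon\le M=o(n)$. Beyond it, the worst-case error is polynomially larger than $n^{-1/2}$, even if all selection probabilities tend to the same constant.
3. We construct simultaneous confidence corridors (SCCs) whose finite-sample coverage needs no condition on the strength of the surrogate.

Section 2 introduces the model, the estimator and the measure $D$. Section 3 states the threshold, Section 4 gives the SCCs, and Section 5 concludes. Complete proofs are in the Supplement.

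## 2. Reversed SSFR and Its Estimation Method

### 2.1. Joint Model and Selection

Each image is represented by its $M$ coefficients in a spline space with basis vector $\mathbf b(z)\ne0$. As in the tensor-product version of SSFR, the target $Y_i\in\mathbb R^M$ and the surrogate $S_i\in\mathbb R^M$ use the same space. For a vector $v$ and a matrix $F$, write $v(z)=\mathbf b(z)^\top v$ and $F(z)=\mathbf b(z)^\top F\,\mathbf b(z)$.

The covariates $X_i\in\mathbb R^{p+1}$ are nonrandom and form the rows of a full-rank matrix $\mathbf X$. The joint model is
$$
Y_i=\alpha X_i+\varepsilon_{O,i},\qquad S_i=\beta X_i+\varepsilon_{S,i},\qquad i=1,\dots,n. \tag{1}
$$
The error pairs are i.i.d. centered Gaussian with an unknown nonsingular covariance, and $\beta$ is unrestricted. We fix a column $\alpha_\ell$ of $\alpha$ and estimate the map $\alpha_\ell(z)$ at voxels $z_1,\dots,z_N$. Spline approximation error is not considered.

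Let $\Sigma=\operatorname{Cov}(\varepsilon_{O,i})$. Conditioning on the target gives
$$
S_i=\gamma X_i+VY_i+\eta_i,\qquad \eta_i\sim\mathcal N(0,\Gamma), \tag{2}
$$
with $\eta_i$ independent of $Y_i$. All surrogates are observed, but $Y_i$ is observed only for $i\in\mathcal I_O$. Put $n_O=|\mathcal I_O|$.

**Assumption A1 (Outcome-dependent selection).** The noise $(\eta_1,\dots,\eta_n)$ is independent of $\mathcal F=\sigma(Y_1,\dots,Y_n,\mathcal I_O)$.

Thus $\mathcal I_O$ may be any randomized function of the covariates and all $n$ target images. We assume neither positivity nor independence of the selection indicators.

### 2.2. The Two-stage Estimation Method

Subscripts $O$ and $U$ select the scanned and unscanned rows. Let $f=n_O-p-1-M$. Call the sample *regular* if $f\ge1$ and $\mathbf X_O$ has full rank. Let $Q$ be the residual cross-product matrix from regressing $Y_i$ on $X_i$ over $\mathcal I_O$.

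**Algorithm 1 (Reversed SSFR).**

- *Stage 1.* Fit (2) by least squares over $\mathcal I_O$, obtaining $\widehat\gamma$ and $\widehat V$. Let $\widehat\Gamma$ be the residual cross-product matrix divided by $f$.
- *Stage 2.* Set $\widehat Y_i=Y_i$ for $i\in\mathcal I_O$, and $\widehat Y_i=\widehat V^{-1}(S_i-\widehat\gamma X_i)$ otherwise.
- *Output.* The least-squares coefficient $\widehat\alpha$ of $\widehat Y_i$ on $X_i$ over all subjects.

On regular samples, $Q$ and $\widehat V$ are almost surely invertible. On other samples set $\widehat\alpha=0$. The estimator equals $\widehat V^{-1}(\widehat\beta-\widehat\gamma)$, where $\widehat\beta$ is the full-cohort surrogate fit. It therefore has the form of SSFR, with $\widehat V^{-1}$ in place of the co-kriging operator. The estimator is the classical one; our contribution is its analysis.

Let $\mathbf Y$ and $\widehat{\mathbf Y}$ have rows $Y_i^\top$ and $\widehat Y_i^\top$. Let $a$ be the $\ell$th column of $\mathbf X(\mathbf X^\top\mathbf X)^{-1}$. Then $\widehat\alpha_\ell=\widehat{\mathbf Y}^\top a$, and the complete-data estimator is $\widetilde\alpha_\ell=\mathbf Y^\top a$. For $e\in\mathbb R^n$, define $\bar e\in\mathbb R^n$ by
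$$
\bar e_U=e_U,\qquad \bar e_O=-\mathbf X_O(\mathbf X_O^\top\mathbf X_O)^{-1}\mathbf X_U^\top e_U ,
$$
and set
$$
h(e)^2=\|\bar e\|^2+\|Q^{-1/2}\mathbf Y^\top\bar e\|^2,\qquad
\widehat h(e)^2=\|\bar e\|^2+\|Q^{-1/2}\widehat{\mathbf Y}^\top\bar e\|^2 .
$$
The scale $\widehat h(e)$ is observable.

### 2.3. Measuring Surrogate Informativeness

Let $\rho_1\ge\dots\ge\rho_M$ be the population canonical correlations of the two errors in (1). They are all positive exactly when $V$ is invertible. In that case define
$$
\Lambda=V^{-1}\Gamma V^{-\top},\qquad s(z)^2=\Sigma(z)+\Lambda(z),\qquad D=\sum_{k=1}^M\rho_k^{-2}.
$$
The eigenvalues of $\Sigma^{-1}\Lambda$ are $\rho_k^{-2}-1$, so $D=M+\operatorname{tr}(\Sigma^{-1}\Lambda)$.

An oracle who knew $(\gamma,V)$ could form the unbiased reconstructions $V^{-1}(S_i-\gamma X_i)$. These have variance $s(z)^2$ at $z$, so $s(z)/\sqrt n$ is our benchmark rate. We call $D$ the *calibration dimension*. It counts each spatial mode with a weight that grows as the surrogate measures that mode less well.

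## 3. Theoretical Properties

### 3.1. A Finite-Sample Normal Approximation

Put $\vartheta^2=\operatorname{tr}(Q^{-1}\Lambda)$ and $\lambda^2=\lambda_{\max}(Q^{-1}\Lambda)$.

**Theorem 3.1 (Normal approximation).** *Assume (1) and A1, with $V$ invertible. On regular samples with $\bar a\ne0$,*
$$
d_{\rm TV}\left\{\mathcal L\left(\frac{\widehat\alpha_\ell-\widetilde\alpha_\ell}{\widehat h(a)}\,\Big|\,\mathcal F\right),\ \mathcal N(0,\Lambda)\right\}
\le\exp\left\{-\frac{(1-\vartheta)_+^2}{2\lambda^2}\right\}. \tag{3}
$$
*On regular samples with $\bar a=0$, we have $\widehat\alpha_\ell=\widetilde\alpha_\ell$.*

The normal law in (3) is centered, although the estimator inverts a noisy $M\times M$ matrix. The bound contains no explicit dimension factor.

### 3.2. The Threshold

For asymptotics, fix $p$ and constants $C_0<\infty$ and $0<\pi_0\le\pi<1$. Everything else may change with $n$.

**Assumption A2 (Design).** $\max_i\|X_i\|\le C_0$, $\ \mathbf X^\top\mathbf X\succeq nI/C_0$, and $N\le n^{C_0}$.

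**Assumption A3 (Number of scans).** With probability at least $1-1/n$, both $n_O\ge\pi n$ and $\mathbf X_O^\top\mathbf X_O\succeq\pi_0\mathbf X^\top\mathbf X$.

Let $\mathcal P_n(\tau)$ consist of all models (1), together with all selection rules satisfying A1 and A3, for which
$$
D\le\tau\pi n\qquad\text{and}\qquad\rho_M\ge n^{-1/2}\log n .
$$
The second condition says that no single term of $D$ is comparable to $n$.

**Theorem 3.2 (Root-$n$ estimation below the threshold).** *Assume A2 and fix $\tau<1$. Uniformly over $\mathcal P_n(\tau)$, the right side of (3) is $o_P(1)$,*
$$
\widehat h(a)^2=\left\{\frac{n_O-M}{n_O-D}+o_P(1)\right\}h(a)^2=O_P(n^{-1}), \tag{4}
$$
*and*
$$
\max_{j\le N}\frac{|\widehat\alpha_\ell(z_j)-\alpha_\ell(z_j)|}{s(z_j)}=O_P\left(\sqrt{\frac{\log(2N)}{n}}\right). \tag{5}
$$

**Theorem 3.3 (Impossibility above the threshold).** *Assume A2. Let $M\ge n^\epsilon$ for some $\epsilon\in(0,1/4]$, and let $\tau>1+\limsup M/(\pi n)$. For any voxel $z$,*
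$$
\liminf_{n\to\infty}\ \inf_{T}\ \sup_{P\in\mathcal P_n(\tau)}P\left\{|T-\alpha_\ell(z)|\ge s(z)\,n^{-1/2+\epsilon/50}\right\}\ge\frac12,
$$
*where the infimum is over all estimators. The bound already holds for laws with $\Sigma(z)=1$ and $s(z)^2\le3$, in which subjects are selected independently with probabilities that converge uniformly to a constant.*

**Corollary 3.4 (Sharp threshold).** *Assume A2 and $n^\epsilon\le M=o(n)$ for some $\epsilon>0$. The rate $s(z)/\sqrt n$ is attainable uniformly over $\mathcal P_n(\tau)$ if $\tau<1$, and is unattainable if $\tau>1$.*

Theorem 3.3 is a worst-case statement over the class. Its hard instances have a well-measured voxel of interest and an oracle rate of $n^{-1/2}$. The obstruction comes from other, poorly measured modes of the image.

**Remark 3.5 (SSFR under outcome-dependent selection).** Wang et al. (2026) expect SSFR to keep its advantage over ISR under moderate departures from MAR. This can fail at individual voxels.

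Take an intercept-only model with $M=2$, $\alpha=0$ and $\Sigma=\Gamma=I$. Select subjects independently, with a probability that increases strictly in the second target coordinate. The scanned targets then have mean $m=(0,m_2)^\top$ with $m_2>0$, and a diagonal covariance $\Sigma_1$. By the law of large numbers, unpenalized SSFR converges to
$$
m-\Sigma_1V^\top(V\Sigma_1V^\top+I)^{-1}Vm=(I+\Sigma_1V^\top V)^{-1}m\ne0 .
$$
If $V^\top V$ is not diagonal, the first coordinate of this limit is nonzero. ISR is consistent for that coordinate.

**Remark 3.6 (The price under MAR).** Suppose that, in Theorem 3.2, selection is independent of the images. Then $h(a)^2/\|\bar a\|^2$ is distributed as $1+\chi^2_M/\chi^2_{f+1}$, with independent chi-squares. By (3) and (4), the asymptotic variance of $\widehat\alpha_\ell(z)$ given $\mathcal I_O$ is
$$
\|a\|^2\Sigma(z)+\|\bar a\|^2\,\frac{n_O}{n_O-D}\,\Lambda(z).
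$$
The variance of ISR is $(\|a\|^2+\|\bar a\|^2)\Sigma(z)$. Thus $D$ plays the role that the surrogate rank $L$ plays in the degrees-of-freedom factor $c_L$ of Wang et al. (2026).

## 4. Finite-Sample SCCs

Fix a level $1-\alpha_0$. Let $t$ be the upper $\alpha_0/(4N)$ quantile of Student's distribution with $n-p-1$ degrees of freedom. Let $\widehat{\rm RSS}(z)$ be the residual sum of squares from regressing $\widehat Y_i(z)$ on $X_i$ over all subjects.

**Algorithm 2 (SCC for $\alpha_\ell$).**

1. Compute $\widehat\Lambda=\widehat V^{-1}\widehat\Gamma\widehat V^{-\top}$, $\ \widehat\lambda^2=\lambda_{\max}(Q^{-1}\widehat\Lambda)$ and $\widehat h_*=\max_{\|e\|=1}\widehat h(e)$. The last quantity is a largest singular value.
2. Define $q>0$ by $(1+q^2/f)^{-f/2}=\alpha_0/(8N)$, and put $\mu(z)=q\widehat\Lambda(z)^{1/2}/(1-q\widehat\lambda)$.
3. Report $\widehat\alpha_\ell(z)\pm w(z)$, where
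$$
w(z)=\mu(z)\widehat h(a)+t\|a\|\,\frac{\widehat{\rm RSS}(z)^{1/2}+\mu(z)\widehat h_*}{\sqrt{n-p-1}} .
$$

If the sample is not regular, or if $q\widehat\lambda\ge1$, set $w\equiv\infty$.

**Theorem 4.1 (Coverage and width).**

*(i) Under (1) and A1, for all $n$, $M$, $N$ and $V$, including singular $V$,*
$$
P\{|\widehat\alpha_\ell(z_j)-\alpha_\ell(z_j)|\le w(z_j)\ \text{for all } j\le N\}\ge1-\alpha_0 .
$$

*(ii) Assume A2 and fix $\tau<1$. There is a constant $C$ such that, with probability tending to one uniformly over $\mathcal P_n(\tau)$,*
$$
w(z_j)\le C\,s(z_j)\sqrt{\log(2N)/n}\qquad\text{for all } j\le N .
$$

The analyst does not need to know $D$: a weak surrogate widens the corridor but does not invalidate it. For $\alpha_0<1/2$, no corridor can have both properties in the regime of Theorem 3.3, because its midpoint would contradict that theorem.

## 5. Conclusion and Discussion

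In the Gaussian model with outcome-dependent selection, synthetic images can improve a logarithmic rate to a parametric one. For $n^\epsilon\le M=o(n)$, the number of real scans needed in the worst case is, to first order, $\sum_k\rho_k^{-2}$.

This affects how surrogates should be screened. The voxelwise $R^2(z)$ of Wang et al. (2026) is a weighted arithmetic mean of the $\rho_k^2$, and it measures the gain under MAR. Protection against selection depends on their harmonic mean $M/D$. A generator that reproduces the dominant modes and blurs the rest can score well on the first measure and badly on the second.

The results have limitations. Assumption A1 excludes referral based on features of the surrogate that the target and covariates do not explain, and it requires selection to act through the spline coefficients. The proofs use Gaussianity and equal dimensions for target and surrogate. The corridors are conservative, and we do not claim optimal constants. The case $\tau=1$ remains open. So does the window $1\le\tau\le1+\limsup M/(\pi n)$ when $M$ is proportional to $n$.

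---

## Supplement A. Technical Proofs

Constants $c,C>0$ do not depend on $n$ or on the law within the class considered. Matrix norms are operator norms unless marked $F$. The standard normal density, in any dimension, is $\varphi$.

### A.1. Canonical Form

Condition on $\mathcal F$ and suppose that the sample is regular. Let $\mathbf H$ have rows $(\Gamma^{-1/2}\eta_i)^\top$. By A1, it is a standard Gaussian matrix. Let $\mathbf E$ hold the residuals of $\mathbf Y_O$ on $\mathbf X_O$, padded with zero rows, so that $\mathbf E^\top\mathbf E=Q$. Define
$$
B=\Gamma^{-1/2}VQ^{1/2},\qquad \widehat B=\Gamma^{-1/2}\widehat VQ^{1/2}=B+Z,\qquad Z=\mathbf H^\top\mathbf EQ^{-1/2}.
$$
When $V$ is invertible, $\|B^{-1}\|_F=\vartheta$ and $\|B^{-1}\|=\lambda$.

For $e\in\mathbb R^n$, put $\Delta_e=\mathbf Y^\top\bar e$ and $\widehat\Delta_e=\widehat{\mathbf Y}^\top\bar e$. Since $\widehat{\mathbf Y}-\mathbf Y$ vanishes on the scanned rows,
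$$
\widehat\Delta_e-\Delta_e=(\widehat{\mathbf Y}-\mathbf Y)^\top e .
$$
We have $\mathbf X^\top\bar e=0$. Also, $\bar e_O$ lies in the column space of $\mathbf X_O$, so it is orthogonal to the Stage-1 residuals. Hence $\widehat V\widehat\Delta_e=\sum_i\bar e_iS_i=V\Delta_e+\Gamma^{1/2}\mathbf H^\top\bar e$. Equivalently,
$$
\widehat BQ^{-1/2}(\widehat\Delta_e-\Delta_e)=\mathbf H^\top\bar e-ZQ^{-1/2}\Delta_e . \tag{A.1}
$$

Now let $e$ be $\mathcal F$-measurable with $\bar e\neq0$. Set
$$
\delta=Q^{-1/2}\Delta_e/\|\bar e\|,\qquad\widehat\delta=Q^{-1/2}\widehat\Delta_e/\|\bar e\|,\qquad\xi=\mathbf H^\top\bar e/\|\bar e\|.
$$
Then
$$
\widehat\delta=(B+Z)^{-1}(B\delta+\xi),\qquad h(e)=\|\bar e\|\sqrt{1+\|\delta\|^2},\qquad \widehat h(e)=\|\bar e\|\sqrt{1+\|\widehat\delta\|^2}. \tag{A.2}
$$
The column space of $\mathbf E$, the vector $\bar e$ and the Stage-1 residual space are mutually orthogonal. Therefore $Z$ and $\xi$ are independent and standard Gaussian, and $f\,\Gamma^{-1/2}\widehat\Gamma\Gamma^{-1/2}$ is an independent standard Wishart matrix with $f$ degrees of freedom.

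### A.2. Proof of Theorem 3.1

The vector $\widehat\delta$ has the form of a just-identified instrumental-variable estimator, whose exact density is known as a series (Phillips, 1980). We need only a lower bound on that density. It comes from dropping the absolute value of a determinant, a device familiar from Kac–Rice calculations.

**Lemma A.1.** *Let $B$ be invertible, and let $g(x)=B(x-\delta)/\sqrt{1+\|x\|^2}$. For $G\sim\mathcal N(0,I_M)$,*
$$
d_{\rm TV}\{\mathcal L(g(\widehat\delta)),\mathcal L(G)\}\le P(\|B^{-1}G\|\ge1).
$$

*Proof.* Write $B_i$ and $\widehat B_i$ for rows. Conditioning on $\widehat B$ in (A.2) shows that $\widehat\delta$ has density
$$
p(x)=\mathrm E\Big[|\det\widehat B|\prod_i\varphi(\widehat B_ix-B_i\delta)\Big]=\mathrm E|\det J(x)|,
$$
where the $i$th row of $J(x)$ is $\nabla_x\Phi(\widehat B_ix-B_i\delta)$.

These rows are independent, so multilinearity gives $\mathrm E\det J=\det\mathrm EJ$. Moreover, $\mathrm E\,\Phi(\widehat B_ix-B_i\delta)=\Phi(g_i(x))$. Differentiating this identity yields
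$$
p(x)\ge|\det\mathrm EJ(x)|=\varphi(g(x))\,|\det\nabla g(x)| .
$$
By the area formula, for every Borel set $\mathcal A$,
$$
P\{g(\widehat\delta)\in\mathcal A\}\ge\int_{\mathcal A}\varphi(y)\,\#g^{-1}(y)\,dy .
$$
If $\|B^{-1}y\|<1$, the map $x\mapsto\delta+\sqrt{1+\|x\|^2}\,B^{-1}y$ is a contraction, and its fixed point lies in $g^{-1}(y)$. Hence $P\{g(\widehat\delta)\in\mathcal A\}\ge P(G\in\mathcal A)-P(\|B^{-1}G\|\ge1)$. ∎

Take $e=a$. By (A.2),
$$
\widehat\alpha_\ell-\widetilde\alpha_\ell=\|\bar a\|\,Q^{1/2}(\widehat\delta-\delta)=\widehat h(a)\,V^{-1}\Gamma^{1/2}g(\widehat\delta).
$$
The function $G\mapsto\|B^{-1}G\|$ is $\lambda$-Lipschitz and has mean at most $\vartheta$. Lemma A.1 and Gaussian concentration therefore give (3). The case $\bar a=0$ is immediate. ∎

### A.3. Proof of Theorem 3.2

We first show that no selection rule can change $\vartheta$ appreciably.

**Lemma A.2.** *Assume A2 and $\tau<1$. With probability tending to one uniformly over $\mathcal P_n(\tau)$, the sample is regular, $f\ge cn$, and*
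$$
\vartheta^2=\frac{D-M}{n_O-M}+o(1)\le\tau+o(1),\qquad\lambda\le\frac C{\log n},\qquad h(e)\le C\|e\|\ \text{ for all }e .
$$

*Proof.* Write $\mathbf Y=\mathbf X\alpha^\top+\mathbf G\Sigma^{1/2}$ with $\mathbf G$ standard Gaussian, and let $\Lambda_0=\Sigma^{-1/2}\Lambda\Sigma^{-1/2}$. Then $\operatorname{tr}\Lambda_0=D-M\le n$ and $\|\Lambda_0\|\le n/\log^2n$. Hence $\|\Lambda_0\|_F\le n/\log n$.

Fix a deterministic set $I$ of size $m\ge\pi n$ with $\mathbf X_I$ of full rank. Its residual cross-product matrix is $\Sigma^{1/2}W^\top W\Sigma^{1/2}$, where $W$ is an $(M+f_I)\times M$ standard Gaussian matrix and $f_I=m-p-1-M$. Since $M\le D\le\tau\pi n$, we have $f_I\ge cn$.

Proposition 10.4 of Halko, Martinsson and Tropp (2011) gives, for $f_I\ge4$ and $u\ge1$,
$$
P\Big\{\sigma_{\min}(W)\le\frac{f_I+1}{3u\sqrt{M+f_I}}\Big\}\le u^{-(f_I+1)} .
$$
Taking $u$ to be a large constant shows that $\sigma_{\min}(W)\ge c\sqrt n$ except with probability $4^{-n}$.

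Let $T(W)=\operatorname{tr}\{\Lambda_0(W^\top W)^{-1}\}$. We use the identity
$$
(W^\top W)^{-1}-(W'^\top W')^{-1}=(W^\top W)^{-1}\{(W'-W)^\top W'+W^\top(W'-W)\}(W'^\top W')^{-1}.
$$
It shows that, on $\{\sigma_{\min}\ge c\sqrt n\}$, the function $T$ is Lipschitz in the Frobenius norm with constant $C\|\Lambda_0\|_Fn^{-3/2}\le Cn^{-1/2}/\log n$. Extend $T$ from this set to all matrices with the same constant. By Gaussian concentration, the extension lies within $(\log n)^{-1/2}$ of its median, except with probability $2\exp(-cn\log n)$.

In an eigenbasis of $\Lambda_0$, each diagonal entry of $(W^\top W)^{-1}$ has law $1/\chi^2_{f_I+1}$. Thus $\mathrm E|T(W)-(D-M)/(m-M)|=O(n^{-1/2})$, which determines that median up to $o(1)$.

A union bound over at most $2^n$ sets, together with A3, lets us take $I=\mathcal I_O$. This proves the claims on $\vartheta$ and $\lambda$, because $D\le\tau n_O$ implies $D-M\le\tau(n_O-M)$.

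Finally, $\|\bar e\|^2\le(1+\pi_0^{-1})\|e\|^2$ on the event in A3. Also $\Delta_e=\Sigma^{1/2}\mathbf G^\top\bar e$, and $\|\mathbf G\|\le3\sqrt n$ with probability tending to one. Hence $\|Q^{-1/2}\Delta_e\|\le C\|e\|$. ∎

Condition on $\mathcal F$ within the event of Lemma A.2, and take $e=a$. If $\bar a=0$, then (4) is trivial. Otherwise the right side of (3) tends to zero, so we may couple $g(\widehat\delta)=G$ with probability tending to one.

Put $R=(1+\|\widehat\delta\|^2)^{1/2}$ and $R_0=(1+\|\delta\|^2)^{1/2}$. From $\widehat\delta=\delta+RB^{-1}G$ we obtain
$$
R^2=R_0^2+2R\,\delta^\top B^{-1}G+R^2\|B^{-1}G\|^2 .
$$
Here $\delta^\top B^{-1}G=O_P(R_0\lambda)$ and $\|B^{-1}G\|^2=\vartheta^2+O_P(\lambda)$. Solving the quadratic gives $R^2/R_0^2=(1-\vartheta^2)^{-1}+o_P(1)$. Since $\|a\|^2\le C_0/n$, this proves (4).

Now $\widetilde\alpha_\ell-\alpha_\ell\sim\mathcal N(0,\|a\|^2\Sigma)$. Combining this with (3), (4) and a Gaussian union bound over the voxels proves (5). ∎

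### A.4. Proof of Theorem 3.3

The construction hides one very weak mode among many moderately weak ones. The next lemma shows that this mode cannot be located. Its condition $\sigma<1$ corresponds to the known boundary of the spectrum of a deformed i.i.d. matrix (Bordenave and Capitaine, 2016). The proof is a finite-dimensional subordination argument in the spirit of Biane (1997).

**Lemma A.3.** *Fix $\sigma\in(0,1)$ and let $0\le A\le r^{1/4}$. Let $B_0=\operatorname{diag}(A,\sigma\sqrt r,\dots,\sigma\sqrt r)$, and let $Z$ be an $r\times r$ standard Gaussian matrix. Let $y_i$ and $x_i$ be the first coordinates of the $i$th left and right singular vectors of $B_0+Z$. Then*
$$
\mathrm E\max_i(x_i^2+y_i^2)\le Cr^{-1/8}.
$$

*Proof.* We may assume that $r$ is large. For a square matrix $F$, let
$$
\mathcal H(F)=r^{-1/2}\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}.
$$
Take $\zeta\in\mathbb C$ with $\operatorname{Im}\zeta=\kappa=r^{-1/8}$. Set
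$$
\mathcal R=\{\mathcal H(B_0+Z)-\zeta\}^{-1},\qquad \mathsf g=\operatorname{tr}\mathcal R/(2r),\qquad\omega=\zeta+\mathrm E\mathsf g .
$$
Then $\|\mathcal R\|\le\kappa^{-1}$ and $\operatorname{Im}\omega\ge\kappa$. The Gaussian Poincaré inequality gives
$$
\operatorname{Var}\mathsf g\le\frac{C}{r^2\kappa^4},\qquad\operatorname{Var}\mathcal R_{jj}\le\frac{C}{r\kappa^4}.
$$

The two diagonal blocks of $\mathcal R$ have equal traces. Gaussian integration by parts therefore gives
$$
\mathrm E\{\mathcal H(Z)\mathcal R\}=-\mathrm E(\mathsf g\mathcal R)+O(r^{-1}\kappa^{-2})
$$
in operator norm, where the remainder comes from the off-diagonal blocks. It follows that $\{\mathcal H(B_0)-\omega\}\mathrm E\mathcal R=I+O(r^{-1}\kappa^{-3})$, and so
$$
\|\mathrm E\mathcal R-\{\mathcal H(B_0)-\omega\}^{-1}\|\le Cr^{-1}\kappa^{-4}=Cr^{-1/2}. \tag{A.3}
$$

Let $d_j\in[-\sigma,\sigma]$ be the eigenvalues of $\mathcal H(B_0)$. Taking imaginary parts of normalized traces in (A.3) gives
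$$
\operatorname{Im}\omega-\kappa=\operatorname{Im}\omega\cdot\frac1{2r}\sum_j|d_j-\omega|^{-2}+O(r^{-1/2}).
$$
Since $r^{-1/2}=o(\kappa)$, the average on the right is at most one. It is also at least $(\sigma+|\omega|)^{-2}$. Therefore $|\omega|\ge1-\sigma$.

Coordinates $1$ and $r+1$ span an invariant subspace of $\mathcal H(B_0)$, with eigenvalues $\pm A/\sqrt r\to0$. By (A.3), $|\mathrm E\mathcal R_{jj}|\le C$ for $j\in\{1,r+1\}$, uniformly in $\operatorname{Re}\zeta$.

Apply Chebyshev's inequality with $\operatorname{Re}\zeta$ on a grid of spacing $\kappa$ in $[-4,4]$. With probability at least $1-Cr^{-3/8}$, both entries are bounded by a constant on the whole grid, and $\|\mathcal H(B_0+Z)\|\le4$. A unit eigenvector $\psi$ whose eigenvalue is within $\kappa$ of $\operatorname{Re}\zeta$ satisfies $\psi_j^2\le2\kappa\operatorname{Im}\mathcal R_{jj}$. Each pair of singular vectors, stacked and divided by $\sqrt2$, is an eigenvector. The lemma follows. ∎

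We now prove the theorem in four steps.

*Step 1 (two priors).* An invertible change of target coordinates preserves the class. We may thus assume that $Y_i(z)$ is the first coordinate. Choose $\pi_1\in(\pi,1)$ and $\sigma\in(0,1)$ such that
$$
\limsup \frac{M}{\pi n}+\frac{\pi_1}{\pi\sigma^2}<\tau .
$$
Set $\nu=\pi_1n$, $r=\lfloor n^\epsilon\rfloor-1$ and $A=r^{1/40}$. Let $B=U_1B_0U_2^\top$, where $U_1,U_2$ are independent Haar orthogonal matrices. Let $y$ and $x$ be their respective first columns, so that $Bx=Ay$.

For $\theta\in\{0,1\}$, specify the first $r+1$ coordinates by $\Sigma=\Gamma=I$, $\gamma=0$ and
$$
V=\begin{pmatrix}1&\theta Ax^\top/\sqrt\nu\\0&B/\sqrt\nu\end{pmatrix},\qquad
\alpha_\ell=\frac{\theta}{\log n}\begin{pmatrix}-A/\sqrt\nu\\x\end{pmatrix}.
$$
The other columns of $\alpha$ are zero. The remaining $M-r-1$ target coordinates are independent standard normals, and their surrogates add independent noise of variance $1/M$. They play no role in selection and carry no information about $\theta$, so we omit them below. Note that
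$$
V\alpha_\ell=\frac{\theta A}{\sqrt\nu\log n}\begin{pmatrix}0\\y\end{pmatrix},\qquad
V^{-1}=\begin{pmatrix}1&-\theta y^\top\\0&\sqrt\nu B^{-1}\end{pmatrix}.
$$
Hence $s(z)^2=2+\theta$. For large $n$,
$$
D\le M+3+\nu(A^{-2}+\sigma^{-2})\le\tau\pi n,\qquad \rho_M^{-2}\le Cn/A^2\le n/\log^2n .
$$

*Step 2 (the selection rule).* We use a truncated likelihood ratio, as in the lower bounds of Ma et al. (2024). Let $m_i=X_{i\ell}\alpha_\ell$ and $L_i(u)=\varphi(u)/\varphi(u-m_i)$. Let $\bar L_i$ be $L_i$ clipped to the interval with endpoints $1\pm(\log n)^{-1/4}$. Scan the subjects independently, subject $i$ with probability $\pi_1\bar L_i(Y_i)$.

Assumption A1 holds by construction. Assumption A3 holds for large $n$ by Hoeffding's inequality and A2. Both priors are therefore supported on $\mathcal P_n(\tau)$.

Since $\|m_i\|\le C/\log n$, a Gaussian tail bound and the Cauchy–Schwarz inequality give
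$$
\mathrm E|L_i(Y_i)-\bar L_i(Y_i)|\le C\exp\{-c(\log n)^{3/2}\}\le n^{-3}.
$$
Up to $L^1$ errors of at most $n^{-3}$, a scanned target thus has subdensity $\pi_1\varphi$, and an unscanned surrogate has subdensity
$$
p_i^*=\varphi_{Vm_i}-\pi_1\varphi_0 .
$$
Here $\varphi_v$ is the density of $\mathcal N(v,\Psi)$, and $\Psi=I+VV^\top$.

*Step 3 (reduction to a Gaussian experiment).* Let $v_i=Vm_i/(1-\pi_1)$ and $t_i=v_i^\top\Psi^{-1}v_i\le CA^2/n$. Direct integration gives
$$
\int\frac{\{p_i^*-(1-\pi_1)\varphi_{v_i}\}^2}{\varphi_{v_i}}
=\exp(\pi_1^2t_i)-2\pi_1\exp(\pi_1t_i)+\pi_1^2\exp(t_i)-(1-\pi_1)^2=O(t_i^2).
$$
For nonnegative $p,p'$ and any real function $p^*$,
$$
\int(\sqrt p-\sqrt{p'})^2\le2\int|p-p^*|+2\int(p^*-p')^2/p' .
$$
Also, $\Psi_0=\operatorname{diag}(2,I_r)$ satisfies $\|\Psi-\Psi_0\|_F^2\le Cr^3/n^2$.

Consider the following ideal experiment. Each subject is scanned independently with probability $\pi_1$. A scanned subject has $Y_i\sim\mathcal N(0,I)$ and $S_i\mid Y_i\sim\mathcal N(VY_i,I)$. An unscanned subject has $S_i\sim\mathcal N(v_i,\Psi_0)$. The bounds above give a squared Hellinger distance of $O(r^3/n^2)$ per subject between the actual and ideal laws. Since $r^3/n\to0$, the two laws of the whole sample are $o(1)$ apart in total variation, uniformly over both priors.

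In the ideal experiment, the scanned set and the scanned targets are ancillary. Condition on them. Let $\mathbf Y_1$ hold coordinates $2,\dots,r+1$ of the scanned targets, and put $K=(\mathbf Y_1^\top\mathbf Y_1/\nu)^{1/2}$. A sufficient statistic is
$$
(BK+Z,\ \ \theta AKx+\xi_1,\ \ \theta A'y+\xi_2),
$$
where the noise terms are independent and standard Gaussian, and, for large $n$,
$$
A'=\frac{A}{(1-\pi_1)\log n}\Big(\nu^{-1}\sum_{i\notin\mathcal I_O}X_{i\ell}^2\Big)^{1/2}\le A .
$$
With probability tending to one, $\|K-I\|\le C\sqrt{r/n}$. On that event, replacing $K$ by $I$ costs a Kullback–Leibler divergence of at most $C(\|B\|_F^2+A^2)r/n\le Cr^3/n\to0$.

*Step 4 (the priors cannot be distinguished).* It remains to compare the two mixture laws of
$$
(\widehat B,\ \theta Ax+\xi_1,\ \theta A'y+\xi_2),\qquad\widehat B=B+Z .
$$
The law of $\widehat B$ does not depend on $\theta$. Given $\widehat B$, let $x_i$ be the coordinates of $x$ in its right singular basis, and let $y_i$ be those of $y$ in its left singular basis.

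The prior is invariant under $(B,x,y)\mapsto(O_1BO_2^\top,O_2x,O_1y)$ for orthogonal $O_1,O_2$. The likelihood of $\widehat B$ is unchanged whenever $O_1\widehat BO_2^\top=\widehat B$. Hence the posterior is invariant under changing the sign of any one pair $(x_i,y_i)$.

Under $\theta=1$, the conditional law of the two observed vectors, in these bases, is therefore a mixture of products
$$
\bigotimes_i\tfrac12\{\mathcal N(k_i,I_2)+\mathcal N(-k_i,I_2)\},\qquad k_i=(Ax_i,A'y_i).
$$
The Kullback–Leibler divergence of the $i$th factor from $\mathcal N(0,I_2)$ is at most $\log(1+\chi^2)=\log\cosh\|k_i\|^2\le\|k_i\|^4/2$. By convexity, the identity $\sum_i(x_i^2+y_i^2)=2$ and Lemma A.3, the total divergence is at most
$$
A^4\,\mathrm E\max_i(x_i^2+y_i^2)\le Cr^{1/10-1/8}\to0 .
$$

Thus the two prior mixtures of the observed data are $o(1)$ apart in total variation. The target $\alpha_\ell(z)$ equals $0$ under one prior and $-A/(\sqrt\nu\log n)$ under the other. For large $n$, half this gap exceeds $\sqrt3\,n^{-1/2+\epsilon/50}$. Le Cam's two-point argument completes the proof. ∎

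Corollary 3.4 follows from Theorem 3.3, after reducing $\epsilon$ if necessary, and from (5) with $N=1$.

### A.5. Proof of Theorem 4.1

The next lemma uses the decorrelation device of Kleibergen (2002). It is related to the subvector bound of Guggenberger et al. (2012).

**Lemma A.4.** *Assume (1) and A1. On regular samples, for any $V$ and any $\mathcal F$-measurable $e\in\mathbb R^n$ and $b\in\mathbb R^M$,*
$$
P\left\{|b^\top(\widehat\Delta_e-\Delta_e)|>q\,h(e)(b^\top\widehat\Lambda b)^{1/2}\ \middle|\ \mathcal F\right\}\le(1+q^2/f)^{-f/2}.
$$

*Proof.* We may assume that $b\neq0$ and $\bar e\ne0$. Let $u=Q^{1/2}b$ and $\widehat v=\widehat B^{-\top}u$. Let $G=(\xi-Z\delta)/\sqrt{1+\|\delta\|^2}$, which is standard Gaussian. By (A.1),
$$
b^\top(\widehat\Delta_e-\Delta_e)=h(e)\,\widehat v^\top G .
$$

The Gaussian matrix $\check B=\widehat B+G\delta^\top/\sqrt{1+\|\delta\|^2}$ is uncorrelated with $G$, and hence independent of it. It has a density, so it is almost surely invertible. Moreover, $\check B^\top\widehat v\in\operatorname{span}(u,\delta)$.

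Thus $\widehat v$ lies in a subspace of dimension at most two that is independent of $G$. It follows that $(\widehat v^\top G)^2/\|\widehat v\|^2$ is stochastically dominated by $\chi_2^2$.

Given $(Z,\xi)$, the ratio $f\,b^\top\widehat\Lambda b/\|\widehat v\|^2$ has law $\chi_f^2$. The probability is therefore at most $\mathrm E\exp\{-q^2\chi_f^2/(2f)\}=(1+q^2/f)^{-f/2}$. ∎

*Proof of (i).* Let ${\rm RSS}(z_j)$ be the complete-data residual sum of squares at $z_j$. Let $e_j$ be the corresponding residual vector, scaled to unit length. It is $\mathcal F$-measurable.

Apply Lemma A.4 to the following $3N+1$ pairs $(e,b)$:
$$
(a,\mathbf b(z_j)),\qquad(e_j,\mathbf b(z_j)),\qquad(a,Q^{-1}\Delta_a),\qquad(e_j,Q^{-1}\Delta_{e_j}).
$$
The probability that the sample is regular and any of these bounds fails is at most $\alpha_0/2$. Suppose that all of them hold and that $w$ is finite.

For $b=Q^{-1}\Delta_e$, we have $b^\top\widehat\Lambda b\le\widehat\lambda^2\|Q^{-1/2}\Delta_e\|^2$. The Cauchy–Schwarz inequality then gives
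$$
\|Q^{-1/2}\Delta_e\|\le\|Q^{-1/2}\widehat\Delta_e\|+q\widehat\lambda h(e).
$$
Hence $h(e)\le\widehat h(e)/(1-q\widehat\lambda)$ for $e\in\{a,e_1,\dots,e_N\}$. The remaining bounds now yield
$$
|\widehat\alpha_\ell(z_j)-\widetilde\alpha_\ell(z_j)|\le\mu(z_j)\widehat h(a).
$$
Since $\mathbf X^\top e_j=0$, they also yield
$$
{\rm RSS}(z_j)^{1/2}=e_j^\top\mathbf Y\mathbf b(z_j)\le e_j^\top\widehat{\mathbf Y}\mathbf b(z_j)+\mu(z_j)\widehat h_*\le\widehat{\rm RSS}(z_j)^{1/2}+\mu(z_j)\widehat h_* .
$$
Our corridor therefore contains the complete-data corridor
$$
\widetilde\alpha_\ell(z_j)\pm t\|a\|\{{\rm RSS}(z_j)/(n-p-1)\}^{1/2}.
$$
By Bonferroni's inequality, the latter fails with probability at most $\alpha_0/2$. ∎

*Proof of (ii).* Condition on $\mathcal F$ within the event of Lemma A.2. Put $u_j=Q^{1/2}\mathbf b(z_j)$ and $v_j=B^{-\top}u_j$, so that $\|v_j\|^2=\Lambda(z_j)$. We first show that, with probability tending to one,
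$$
\|\widehat B^{-1}\|\le C\lambda,\qquad\|\widehat B^{-\top}u_j\|\le C\|v_j\|\quad\text{for all }j. \tag{A.4}
$$

We use Gordon's inequality in the form of Thrampoulidis, Oymak and Hassibi (2015). For a continuous function $\psi$ and independent standard Gaussian vectors $G,G'$, it gives
$$
P\Big\{\min_{\|x\|=1}\big(\|\widehat Bx\|-\psi(x)\big)<0\Big\}\le2P\Big\{\min_{\|x\|=1}\big(\|Bx+G\|+G'^\top x-\psi(x)\big)\le0\Big\}.
$$
Let $\tau_1=(1+\sqrt\tau)/2<1$. With probability tending to one,
$$
\|B^{-1}G\|\le\tau_1,\quad \|B^{-\top}G'\|\le\tau_1,\quad |G'^\top B^{-1}G|\le\sqrt{\log n},\quad \max_j\frac{|v_j^\top G|}{\|v_j\|}\le C\sqrt{\log n}.
$$
For a unit vector $x$, set $y=Bx+G$, so that $x=B^{-1}y-B^{-1}G$. Then $\|y\|\ge(1-\tau_1)/\lambda\ge c\log n$. Consequently, for large $n$,
$$
\|y\|+G'^\top x\ge(1-\tau_1)\|y\|/2,\qquad|u_j^\top x|\le2\|v_j\|\,\|y\| .
$$
Take $\psi(x)=c\max\{\lambda^{-1},\max_j|u_j^\top x|/\|v_j\|\}$ with $c$ small enough. Gordon's inequality then proves (A.4).

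With probability tending to one, we also have $\|Z\|\le\|\mathbf H\|\le3\sqrt n$, and hence $\widehat\Gamma\preceq C\Gamma$. By (A.4), $\widehat\lambda\le C/\log n$ and $\widehat\Lambda(z_j)\le C\Lambda(z_j)$. Both $q$ and $t$ are at most $C\sqrt{\log(2N)}$. So $q\widehat\lambda\to0$ and
$$
\mu(z_j)\le C\{\Lambda(z_j)\log(2N)\}^{1/2}.
$$

The right side of (A.1) has norm at most $C\sqrt n\|e\|$ for every $e$. Combining this with (A.4) gives
$$
\widehat h_*\le C\sqrt n/\log n,\qquad\|(\widehat{\mathbf Y}-\mathbf Y)\mathbf b(z_j)\|\le C\{n\Lambda(z_j)\}^{1/2}.
$$
Since ${\rm RSS}(z_j)\le\|\mathbf G\|^2\Sigma(z_j)$, it follows that $\widehat{\rm RSS}(z_j)\le Cn\,s(z_j)^2$. Finally, (4) and Lemma A.2 give $\widehat h(a)\le C/\sqrt n$ with probability tending to one. Substituting these bounds into the definition of $w$ proves (ii). ∎
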